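# Optimal Generalization under Arbitrary Hard Deployment Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget-first rule orders the possible outcomes by a learned score and retains as many as a hard pointwise budget allows. The existing training-stage guarantee pays for the complexity of the resulting cutoff, and needs either a finite class of rules or Lipschitz and density conditions. We show that the cutoff need not be paid for. Our method refits any training procedure on random half-samples and combines the refits at each input into a randomized output that always meets the budget. Its failure risk exceeds the average training failure rate by $O(\sqrt{v/n})$, where $v$ is the VC dimension of pairwise score comparisons. The bound has no further dependence on the cost function, the budget, or the number of outcomes. With empirical risk minimization, the excess over the best risk $L$ in the family is $O\big(\sqrt{Lv\log(e/L)/n}+v\log(en/v)/n\big)$. We prove that this rate is minimax optimal, including both logarithms. No method that deploys a single fitted parameter admits a vanishing bound in terms of $v$ and $n$ alone.

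## 1 Introduction

Many prediction and decision systems must respect a limit on every output. A shortlist may have a maximum length or total price, and a robust decision may have a maximum loss certificate. Budget-First Conformal Robustness Control (BCRC; Anonymous, 2026) learns a score $s_\theta$ and deploys its largest superlevel set that meets the limit. Its main result, Theorem 3.1, states that with high probability

$$\mathbb P\big(E_{\hat\theta}(X,Y)=1\big)\le \mathbb E[\bar\alpha_{\hat\theta}(X)]+\xi_n(\hat\theta)+\Delta_n^{\rm BCRC}. \tag{1}$$

Here $E_\theta$ indicates failure, $\bar\alpha_\theta$ is the level at which the budget cuts the set, and $\xi_n(\theta)=[P_n(E_\theta-\bar\alpha_\theta)]_+$, with $P_n$ the empirical measure.

The last term in (1) is a uniform deviation over the deployed rules. For shortlists it requires finitely many induced rules, which excludes even linear scores with real weights. For continuous decisions it requires Lipschitz dependence on $\theta$, a bounded density, and a finite cover of the parameters. A sharper uniform convergence argument cannot remove the underlying difficulty. The cutoff depends on all outcomes jointly, so the failure class can be arbitrarily complex even when the scores are simple (Proposition 4.2).

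We therefore keep the training procedure and change how its fits are deployed. Let $v$ be the VC dimension of the comparisons $s_\theta(x,y')\ge s_\theta(x,y)$. When training minimizes the number of failures, our rule $\hat\pi$ satisfies, with probability at least $1-\delta$,

$$R(\hat\pi)\le \inf_{\theta}\big\{P_n\bar\alpha_\theta+\xi_n(\theta)\big\}+C\sqrt{\frac{v+\log(2/\delta)}{n}}. \tag{2}$$

For shortlists ranked by scores affine in $d$ parameters, $v\le d$ under every monotone cost. This includes cardinality limits, knapsack limits, several simultaneous budgets, and conflict constraints. We also obtain a guarantee for arbitrary training procedures, a faster rate when failures are rare, and a matching lower bound.

## 2 Related Work

**Budget-constrained and decision-aware prediction sets.** The closest work is BCRC, whose deployment model we adopt. It builds on conformal robustness control (Hu et al., 2026). Backward conformal prediction (Gauthier et al., 2025) imposes a size constraint on a score that is fixed during calibration. Bao et al. (2026) optimize and calibrate a set family on the same data, using uniform convergence over a threshold class. Our bound does not require uniform convergence of the deployed sets.

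**Multiclass, list, and ranking problems.** For single-label prediction with linear scores, Daniely & Shalev-Shwartz (2014) removed the dependence on the number of labels by compression. They also showed that optimal multiclass learners may have to leave the hypothesis class. Cohen et al. (2025), Pabbaraju (2026), and Li et al. (2026) determine general multiclass rates, up to logarithms, through the Natarajan and DS dimensions. The last two papers also treat lists of a fixed length, competing with one classifier or a tuple of classifiers. The list dimension can grow with the budget: for the labelings covered by affine top-$T$ rules it can be at least $dT$ (Appendix D). Tewari & Chaudhuri (2015) give ranking bounds free of the list length for regular surrogate losses. To our knowledge, none of the earlier results gives a bound for the exact failure loss that is uniform over cost functions.

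**Techniques.** We use bagging (Breiman, 1996; Larsen, 2023). Comparing a fit with and without an observation is central to Steinke & Zakynthinou (2020) and Soloff et al. (2024). We also use the validity of rank $p$-values (Vovk et al., 2005), ramp losses (Koltchinskii & Panchenko, 2002), and offset Rademacher averages (Liang et al., 2015). The passage from leave-one-out error to high probability follows Aden-Ali et al. (2023); see Dughmi et al. (2025) and Mathiasen et al. (2026) for agnostic versions. Our new step is a game at each input whose dual strategy replaces the cutoff by a rank threshold that does not depend on $\theta$.

## 3 Budget-Feasible Bagging

### 3.1 Problem Setup

**Outputs and risk.** We observe i.i.d. pairs $Z_i=(X_i,Y_i)\sim P$, $i=1,\dots,n$, with $X_i\in\mathcal X$ and $Y_i\in\mathcal Y(X_i)$. We take the observation space to be countable, for example vectors with rational coordinates. This is used only to make measurability automatic. Throughout, $C$ and $c$ denote positive universal constants.

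Let $\mathcal O(x)$ be the set of outputs that meet the budget at $x$, and let $\ell(o;x,y)\in\{0,1\}$ indicate that output $o$ fails on outcome $y$. We assume that $\mathcal O(x)$ is a compact metrizable space and that $\{o:\ell(o;x,y)=0\}$ is closed for each $y$. This is automatic when $\mathcal O(x)$ is finite.

A *budget-feasible rule* $\pi$ assigns to each $x$ a probability measure on $\mathcal O(x)$. Every realized output therefore meets the budget. Write

$$\ell(\pi;x,y)=\mathbb E_{o\sim\pi(x)}\ell(o;x,y),\qquad R(\pi)=\mathbb E\,\ell(\pi;X,Y).$$

**Score-induced families.** Each $\theta\in\Theta$ has an output $o_\theta(x)\in\mathcal O(x)$, a real score $s_\theta(x,y)$, and a failure indicator $E_\theta(x,y)\in\{0,1\}$. We require that

$$E_\theta(x,y)=0\ \text{ and }\ s_\theta(x,y')\ge s_\theta(x,y)\quad\Longrightarrow\quad \ell(o_\theta(x);x,y')=0. \tag{3}$$

In the main case $E_\theta(x,y)=\ell(o_\theta(x);x,y)$, this says that $\theta$ succeeds on an upper level set of its score. The level may depend on $(\theta,x)$ in any way. Let $R^\star=\inf_\theta \mathbb E\,E_\theta(X,Y)$.

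The *comparison dimension* is the VC dimension of the class

$$\big\{(x,y,y')\mapsto \mathbf 1\{s_\theta(x,y')\ge s_\theta(x,y)\}:\theta\in\Theta\big\}.$$

Let $v\ge1$ be an integer upper bound on it. For scores affine in $\theta\in\mathbb R^d$, with or without a fixed tie-breaking order, we may take $v=d$. Indeed, each comparison is an open or closed halfspace in $\theta$, and $d+1$ halfspaces in $\mathbb R^d$ cannot realize all membership patterns. For ReLU networks with input $(x,y)$, $W$ weights, and depth $D$, we may take $v=O(WD\log W)$ (Bartlett et al., 2019).

**Deployment settings.** Condition (3) covers the following cases.

1. *Shortlists.* Let $\mathcal O(x)$ be the subsets of a finite candidate set whose monotone cost is at most $T$. Let $o_\theta(x)$ be the longest feasible prefix of the ranking, possibly empty, and let $E_\theta$ indicate a missed label. Then $v$ depends only on the rankings.

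2. *Several acceptable answers.* Suppose an outcome specifies at most $g$ acceptable candidates. Score it by the best-ranked one. Each comparison is determined by at most $g^2$ candidate comparisons, so by Sauer's lemma $v$ grows by a factor $O(\log 2g)$.

3. *Robust decisions.* Let the outputs be pairs $(z,r)\in\mathcal Z\times[-\infty,T]$, with $\mathcal Z$ compact. Let $\ell=\mathbf 1\{\phi(y,z)>r\}$, with $\phi$ lower semicontinuous in $z$. There are two choices.
   - With $s_\theta(x,y)=-\phi(y,z_\theta(x))$, we can take $E_\theta$ to be exactly the failure indicator of BCRC.
   - With $s_\theta$ the score defining the uncertainty sets, we can take $E_\theta$ to be miscoverage, set to one on fallback inputs. Then $v$ does not depend on $\phi$, $\mathcal Z$, or $T$.

4. *Any failure class.* For $E_\theta=\ell(o_\theta(x);x,y)$, the choice $s_\theta=-E_\theta$ always satisfies (3). Its comparison dimension is at most a constant times the VC dimension of $\{E_\theta\}$, and at most $\log_2|\{E_\theta\}|$. Thus we also recover the VC and finite-class rates.

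### 3.2 Budget-Feasible Rule Construction

**Refitting.** A *trainer* $\mathcal A$ is any map from finite multisets of observations, including the empty one, to $\Theta$. BCRC's surrogate optimization, with a fixed seed and a canonical data order, is one example. For a multiset $S$, let $\mu_S$ be the law of $\mathcal A(S')$, where $S'$ retains each element of $S$ independently with probability $1/2$.

For $S=(z_1,\dots,z_N)$, let $I$ be a uniformly random subset of $[N]$ and put $\theta_I=\mathcal A((z_i)_{i\in I})$. The average training failure rate of the refits is

$$L(S)=\frac2N\,\mathbb E_I\sum_{i\in I}E_{\theta_I}(z_i)\in[0,1]. \tag{4}$$

**Rank margins.** Fix $x$ and a finitely supported distribution $\nu$ on $\mathcal Y(x)$. Define

$$\beta_x(\nu)=\min_{o\in\mathcal O(x)}\mathbb E_{y\sim\nu}\ell(o;x,y),\qquad m_\theta(x,y;\nu)=\beta_x(\nu)-\nu\{y':s_\theta(x,y')<s_\theta(x,y)\}. \tag{5}$$

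The budget forces every output to fail on $\nu$-mass at least $\beta_x(\nu)$. A positive margin means that less than this mass is scored below $y$, so $\theta$ cannot afford to retain $y$. The margin depends on $\theta$ only through pairwise comparisons.

For $\lambda\in(0,1/2]$, $\rho\in(0,1]$, and $j\ge0$, set

$$\lambda_j=\min\{1,2^j\lambda\},\qquad \varepsilon_j=4^{-j}\rho,\qquad F_j(m)=\min\{1,[m]_+/\varepsilon_j\}.$$

We combine these ramps into

$$\Phi=\sum_{j\ge0}(\lambda_{j+1}-\lambda_j)F_j. \tag{6}$$

The sum is finite, and its weights add up to $1-\lambda$. Finally, let

$$B_S(x,y)=\sup_\nu\ \mathbb E_{\theta\sim\mu_S}\Phi\big(m_\theta(x,y;\nu)\big).$$

**Proposition 3.1 (Existence of the rule).** *For every $S$, $\lambda$, and $\rho$, there is a budget-feasible rule $\pi_S$ such that*

$$(1-\lambda)\,\ell(\pi_S;x,y)\le B_S(x,y)+2\lambda\rho\qquad\text{for all }x,y. \tag{7}$$

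*If $\mathcal Y(x)$ is finite, an output at $x$ can be sampled using $O(1+(\lambda\rho)^{-2}\log|\mathcal Y(x)|)$ refits and equally many solutions of the minimization in (5).*

For a single label and a cardinality budget, that minimization is a sort. We fix one rule satisfying (7) for each multiset $S$ and each $(\lambda,\rho)$.

**The deployed rule.** Fix $\delta\in(0,1)$ and $n\ge v$. Define

$$H(u)=v\log\frac eu+\log\frac2\delta,\qquad \kappa_n=\frac{H(v/n)}n,\qquad \Delta_n(u)=\sqrt{\frac{uH(u)}n}+\kappa_n, \tag{8}$$

with $\Delta_n(0)=\kappa_n$. Let $\mathcal K=\{\lfloor n/2\rfloor+1,\dots,n\}$, and let $S_k$ be the multiset of the first $k$ observations.

> **Algorithm 1: Budget-Feasible Bagging**
>
> 1. Compute $\hat L=|\mathcal K|^{-1}\sum_{k\in\mathcal K}L(S_k)$.
> 2. Let $\rho$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,\max\{\hat L,4\kappa_n\}\}$.
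> 3. Set $\lambda=\min\{1/2,\sqrt{H(\rho)/(\rho n)}\}$.
> 4. At input $x$, draw $k$ uniformly from $\mathcal K$ and deploy a draw from $\pi_{S_{k-1}}(x)$. Call this rule $\hat\pi$.

### 3.3 Training-Stage Generalization

**Theorem 3.2 (Deployment bound for arbitrary budgets).** *In the setting of Section 3.1, for every trainer and every distribution $P$, with probability at least $1-\delta$,*

$$R(\hat\pi)\le \hat L+C\,\Delta_n(\hat L). \tag{9}$$

*In particular, $R(\hat\pi)\le\hat L+C\sqrt{(v+\log(2/\delta))/n}$.*

The right-hand side is observable. It involves only failures of the refits on their own training points, and the individual refits need not generalize.

**Corollary 3.3 (Empirical and population oracle inequalities).** *Suppose $\mathcal A$ minimizes $\sum_i E_\theta(z_i)$ over its input sample. With probability at least $1-\delta$, both*

$$R(\hat\pi)\le P_nE_\theta+C\,\Delta_n(P_nE_\theta)\qquad\text{for all }\theta\in\Theta \tag{10}$$

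*and*

$$R(\hat\pi)\le R^\star+C\left(\sqrt{\frac{R^\star\big(v\log(e/R^\star)+\log(2/\delta)\big)}{n}}+\frac{v\log(en/v)+\log(2/\delta)}{n}\right). \tag{11}$$

**Remark 3.4 (Relation to BCRC).** When $E_\theta$ is BCRC's failure indicator, $P_nE_\theta\le P_n\bar\alpha_\theta+\xi_n(\theta)$, so (10) gives (2). By (11), $R(\hat\pi)\le\mathbb E\bar\alpha_\theta+C\Delta_n(\mathbb E\bar\alpha_\theta)$ for every $\theta$ satisfying BCRC's population constraint $\mathbb E E_\theta\le\mathbb E\bar\alpha_\theta$. Moreover, (11) competes directly with the best risk in the family. The target slack and the constraint-restriction gap in Appendix C.1 of that paper do not appear.

## 4 Optimality of the Deployment Bound

The following lower bounds apply to all learners that return budget-feasible rules, including randomized ones.

**Theorem 4.1 (Minimax lower bounds).** *Let $n\ge v\ge1$.*

*(a) For every $L\in[0,1/2]$, there is a shortlisting problem with a cardinality budget and scores affine in $\theta\in\mathbb R^v$ with the following property. For every learner, some $P$ with $R^\star\le L$ makes its rule $\pi$ satisfy*

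$$R(\pi)-R^\star\ge c\left(\sqrt{\frac{Lv\log(e/L)}n}+\frac{v\log(en/v)}n\right)$$

*with probability at least $1/7$.*

*(b) Take any family of strict rankings of finite candidate sets with comparison dimension exactly $v$. Append to the input a tag in $[v]$ that the rankings ignore. There is an additive cost under which every learner, for some $P$, has $R(\pi)-R^\star\ge c\sqrt{v/n}$ with probability at least $1/7$.*

Part (a) matches (11) at any fixed $\delta<1/7$. Part (b) shows that $v$ is the right complexity measure for each individual ranking family, once the cost is unrestricted.

The next result explains why the deployment step had to change.

**Proposition 4.2 (A single parameter does not suffice).** *For every $n$, there is a shortlisting problem with an additive cost and comparison dimension at most $2$ with the following property. Every learner that deploys $o_{\hat\theta}$ for one fitted $\hat\theta$ has expected risk at least $1/4$ under some $P$ with $R^\star=0$.*

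On the same problem, Algorithm 1 with empirical risk minimization has risk $O(\log(en/\delta)/n)$ with probability at least $1-\delta$.

## 5 Conclusion

A hard budget can make fitted rules overfit even when their scores are simple. Combining half-sample refits separately at each input removes this effect. The remaining statistical cost is governed by pairwise comparisons, and (11) gives its optimal order at every oracle risk up to $1/2$.

## A Limitations

The deployed rule is randomized and requires repeated training. Its risk is averaged over that randomization, although its budget holds for every draw. Computing $\hat L$ exactly is expensive. Fixing $\rho=1$ avoids this and retains the square-root bound of Theorem 3.2, by (16) below. Corollary 3.3 requires exact empirical minimization, whereas Theorem 3.2 does not. We report no experiments.

On uncountable observation spaces, Proposition 3.1 and Lemma C.2 hold as written. The probability bounds then additionally require measurable choices of the trainer and the rules. Finally, BCRC's Lipschitz and density conditions are a different hypothesis from finite $v$, so its continuous bound may apply to families that ours does not cover.

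## B Proofs for the Rule Construction

**Lemma B.1 (Rank margins).** *For all $x$, $\theta$, and finitely supported $\nu$:*

*(i) $\mathbf 1\{m_\theta(x,y;\nu)>0\}\le E_\theta(x,y)$ for every $y$.*

*(ii) $\mathbb E_{y\sim\nu}\Phi(m_\theta(x,y;\nu))\ge(1-\lambda)\beta_x(\nu)-\lambda\rho$.*

*Proof.* Abbreviate $m(y)=m_\theta(x,y;\nu)$ and $\beta=\beta_x(\nu)$.

(i) Suppose $E_\theta(x,y)=0$. By (3), the feasible output $o_\theta(x)$ fails only on outcomes scored strictly below $y$. Their $\nu$-mass is therefore at least $\beta$, so $m(y)\le0$.

(ii) We claim that $\nu\{m>t\}\ge\beta-t$ for every $t\ge0$. This is trivial if $m>t$ on the whole support. Otherwise, let $y_0$ have the lowest score among support points with $m\le t$. All support points scored strictly below $y_0$ have $m>t$, and their mass is $\beta-m(y_0)\ge\beta-t$.

It follows that

$$\mathbb E_\nu F_j(m)=\int_0^1\nu\{m>u\varepsilon_j\}\,du\ge\beta-\varepsilon_j/2.$$

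The weights in (6) sum to $1-\lambda$, and the $j$th weight is at most $2^j\lambda$. Since $\sum_j2^j\lambda\varepsilon_j/2=\lambda\rho$, part (ii) follows. □

**Proof of Proposition 3.1.** Fix $x$ and a nonempty finite set $\mathcal Y_0\subseteq\mathcal Y(x)$. Outputs induce finitely many loss patterns on $\mathcal Y_0$. The finite minimax theorem gives

$$\min_{\pi(x)}\max_{y\in\mathcal Y_0}\big[(1-\lambda)\ell(\pi;x,y)-B_S(x,y)\big]=\max_{\nu\text{ on }\mathcal Y_0}\big[(1-\lambda)\beta_x(\nu)-\mathbb E_{y\sim\nu}B_S(x,y)\big].$$

For each $\nu$ on the right, bound $B_S$ from below by using that same $\nu$ in its definition. Lemma B.1(ii), averaged over $\theta\sim\mu_S$, shows that the value is at most $\lambda\rho$.

Thus any finitely many of the constraints (7) at $x$ can be met together. The probability measures on $\mathcal O(x)$ form a weakly compact set. Each constraint defines a closed subset, because the set of outputs failing on $y$ is open. By the finite intersection property, all the constraints can be met together.

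For the sampling claim, let $M=|\mathcal Y(x)|$ be finite. Put

$$K=1+\lceil2(\lambda\rho)^{-2}\log M\rceil,\qquad \eta=\sqrt{2\log M/K}.$$

For $t=1,\dots,K$, do the following:

1. Set $\nu_t(y)\propto\exp(\eta\sum_{s<t}r_s(y))$.
2. Choose $o_t$ attaining $\beta_x(\nu_t)$, with fixed tie-breaking.
3. Draw a fresh $\theta_t\sim\mu_S$.
4. Set $r_t(y)=(1-\lambda)\ell(o_t;x,y)-\Phi(m_{\theta_t}(x,y;\nu_t))\in[-1,1]$.

Lemma B.1(ii) gives $\mathbb E_{\nu_t}r_t\le\lambda\rho$. The regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) gives, for every $y$,

$$\frac1K\sum_tr_t(y)\le\frac1K\sum_t\mathbb E_{\nu_t}r_t+\sqrt{\frac{2\log M}K}\le2\lambda\rho.$$

Since $\theta_t$ is independent of $\nu_t$, we have $\mathbb E\,\Phi(m_{\theta_t}(x,y;\nu_t))\le B_S(x,y)$. Taking expectations shows that the law of $o_t$, for a uniformly random $t$, satisfies (7). □

## C Proofs for Training-Stage Generalization

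We use the packing theorem of Haussler (1995). Under any probability measure and for any $\eta\in(0,1]$, a binary class of VC dimension at most $v$ has an $L_1$ $\eta$-cover consisting of at most $e(v+1)(2e/\eta)^v\le(C/\eta)^v$ of its members.

### C.1 An offset maximal inequality

The following lemma is a standard chaining estimate. We include its proof.

**Lemma C.1.** *Let $\mathcal H\subseteq[0,1]^N$ be nonempty and let $A\ge e$. Suppose that for each $\eta\in(0,1]$, at most $(A/\eta)^v$ members of $\mathcal H$ form an $\eta$-cover in the norm $N^{-1}\sum_i|h_i|$. Let $a,\varepsilon\in(0,1]$, and let $\zeta_1,\dots,\zeta_N$ be independent and uniform on $\{1-a,-1\}$. Then*

$$\mathbb E\sup_{h\in\mathcal H}\sum_i\zeta_ih_i\le C\left(a\varepsilon N+\frac{v\log(A/\varepsilon)}a\right).$$

*Proof.* Write $\zeta_i=-a/2+(1-a/2)\sigma_i$, with independent uniform signs $\sigma_i$. For $l\ge0$, let $h^l$ approximate $h$ in the cover of radius $\varepsilon2^{-l}$.

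We have $\mathbb Ee^{a\zeta_i}=e^{-a^2/2}\cosh(a(1-a/2))\le1$. By convexity, $\mathbb Ee^{a\zeta_iu}\le1$ for every $u\in[0,1]$. Jensen's inequality and a sum over the coarsest cover give

$$\mathbb E\sup_h\sum_i\zeta_ih_i^0\le v\log(A/\varepsilon)/a.$$

For the remainder,

$$\sum_i\zeta_i(h_i-h_i^0)\le \frac{a\varepsilon N}2+\Big(1-\frac a2\Big)\sum_{l\ge1}\sum_i\sigma_i(h_i^l-h_i^{l-1}).$$

At level $l$ there are at most $(A2^l/\varepsilon)^{2v}$ difference vectors. Each has entries in $[-1,1]$, and hence squared Euclidean norm at most $3N\varepsilon2^{-l}$. The sub-Gaussian maximal inequality bounds the expected supremum of the double sum by

$$\sum_{l\ge1}\sqrt{12N\varepsilon2^{-l}\,v\log(A2^l/\varepsilon)}\le C\sqrt{N\varepsilon v\log(A/\varepsilon)}.$$

The arithmetic–geometric mean inequality finishes the proof. □

### C.2 The leave-one-out bound

**Lemma C.2.** *Let $S=(z_1,\dots,z_N)$ be any sample, and let $S^{-i}$ omit $z_i$. For all $\lambda\in(0,1/2]$ and $\rho\in(0,1]$,*

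$$\frac{1-\lambda}N\sum_{i=1}^N\ell(\pi_{S^{-i}};z_i)\le L(S)+C\left(\lambda\rho+\frac{v\log(e/\rho)}{\lambda N}\right). \tag{12}$$

*Proof.* Write $z_i=(x_i,y_i)$. Fix arbitrary finitely supported distributions $\nu_i$ on $\mathcal Y(x_i)$. They may depend on all of $S$, but not on the random subset $I$. Put $m_i(\theta)=m_\theta(x_i,y_i;\nu_i)$.

*Covering the margins.* Let $Q$ be the law of $(x_i,y_i,y')$, where $i$ is uniform on $[N]$ and $y'\sim\nu_i$. The term $\beta_{x_i}(\nu_i)$ cancels in $m_i(\theta)-m_i(\theta')$. Therefore

$$\frac1N\sum_i|m_i(\theta)-m_i(\theta')|\le Q\{\text{the comparisons of }\theta\text{ and }\theta'\text{ differ}\}.$$

Set $F_{-1}=0$ and $G_j=F_j-F_{j-1}$. Each $G_j$ takes values in $[0,1]$ and is $(1/\varepsilon_j)$-Lipschitz. By Haussler's theorem, the vectors $(G_j(m_i(\theta)))_{i\le N}$ satisfy the covering hypothesis of Lemma C.1 with $A=C/\varepsilon_j$.

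*Comparing omitted and retained points.* Apply Lemma C.1 with $a=\lambda_j$ and $\varepsilon=\varepsilon_j$, taking $\zeta_i=1-\lambda_j$ for $i\notin I$ and $\zeta_i=-1$ for $i\in I$. The supremum over $\theta$ includes $\theta_I$, so

$$(1-\lambda_j)\,\mathbb E\sum_{i\notin I}G_j(m_i(\theta_I))\le\mathbb E\sum_{i\in I}G_j(m_i(\theta_I))+C\left(\lambda_j\varepsilon_jN+\frac{v\log(e/\varepsilon_j)}{\lambda_j}\right). \tag{13}$$

Sum (13) over those $j$ with $\lambda_j<1$. On the left, summation by parts in (6) gives $\sum_j(1-\lambda_j)G_j=\Phi$. On the right, Lemma B.1(i) gives

$$\sum_jG_j(m_i(\theta))\le\mathbf 1\{m_i(\theta)>0\}\le E_\theta(z_i).$$

For these $j$ we have $\lambda_j\varepsilon_j=2^{-j}\lambda\rho$ and $\log(e/\varepsilon_j)/\lambda_j=2^{-j}(\log(e/\rho)+j\log4)/\lambda$. Both series converge. Multiplying by $2$ and using (4), we obtain

$$2\,\mathbb E\sum_{i\notin I}\Phi(m_i(\theta_I))\le N L(S)+C\left(\lambda\rho N+\frac{v\log(e/\rho)}\lambda\right). \tag{14}$$

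*Choosing the distributions.* Given $i\notin I$, the parameter $\theta_I$ has law $\mu_{S^{-i}}$. The left side of (14) thus equals

$$\sum_i\mathbb E_{\theta\sim\mu_{S^{-i}}}\Phi\big(m_\theta(x_i,y_i;\nu_i)\big).$$

The right side does not depend on the $\nu_i$. Taking the supremum separately over each $\nu_i$ bounds $\sum_iB_{S^{-i}}(x_i,y_i)$ by the right side of (14). Now (7) gives (12). □

### C.3 Proof of Theorem 3.2

Let $W_k\in[0,1]$ be a finite adapted sequence with conditional means $p_k$. For fixed $\lambda\in(0,1/2]$ and $t>0$, each of the inequalities

$$(1-\lambda)\sum p_k\le\sum W_k+\frac t\lambda,\qquad \sum W_k\le(1+\lambda)\sum p_k+\frac t\lambda \tag{15}$$

holds with probability at least $1-e^{-t}$. Indeed, the conditional mean of $e^{\pm\lambda W_k}$ is at most $\exp((\pm\lambda+\lambda^2)p_k)$, and Markov's inequality applies to the resulting supermartingales.

*A fixed scale.* Fix $\rho\in\{1,\frac12,\frac14,\dots\}$. Define $\lambda$ and a rule $\pi^\rho$ by steps 3 and 4 of Algorithm 1. For $k\in\mathcal K$, put $W_k=\ell(\pi_{S_{k-1}};Z_k)$.

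In increasing order of $k$, the conditional mean of $W_k$ is $R(\pi_{S_{k-1}})$. These means average to $R(\pi^\rho)$.

For decreasing order, let $\mathcal G_k$ be generated by the multiset $S_k$ and by $Z_{k+1},\dots,Z_n$. Then $\mathcal G_k\subseteq\mathcal G_{k-1}$, and $W_k$ is $\mathcal G_{k-1}$-measurable. By exchangeability,

$$\mathbb E[W_k\mid\mathcal G_k]=\frac1k\sum_{i\le k}\ell(\pi_{S_k^{-i}};Z_i),$$

which Lemma C.2 bounds.

Apply the first inequality in (15) in increasing order and the second in decreasing order, with $t=\log(8/(\delta\rho))\le2H(\rho)$. We have $k\ge n/2$, $|\mathcal K|\ge n/2$, and $(1+\lambda)/(1-\lambda)^2\le1+10\lambda$. Hence, with probability at least $1-\delta\rho/4$,

$$R(\pi^\rho)\le\hat L+C\left(\lambda\hat L+\lambda\rho+\frac{H(\rho)}{\lambda n}\right). \tag{16}$$

By a union bound, (16) holds for all dyadic $\rho$ with probability at least $1-\delta/2$.

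*The selected scale.* If $4\kappa_n>1$, then (9) is trivial. Otherwise the algorithm selects $\rho$ with

$$\max\{\hat L,4\kappa_n\}\le\rho\le2\max\{\hat L,4\kappa_n\}.$$

Since $\rho\ge v/n$, we have $H(\rho)\le n\kappa_n\le n\rho/4$. Therefore $\lambda=\sqrt{H(\rho)/(\rho n)}$, and (16) becomes

$$R(\hat\pi)\le\hat L+C\sqrt{\rho H(\rho)/n}.$$

If $\hat L\ge4\kappa_n$, then $\rho H(\rho)\le2\hat LH(\hat L)$. Otherwise $\rho H(\rho)/n\le8\kappa_n^2$. This proves (9), in fact with probability at least $1-\delta/2$.

The square-root bound is trivial when $H(1)>n$. Otherwise it follows from $uH(u)\le H(1)$ and $\kappa_n\le C\sqrt{H(1)/n}$. □

### C.4 Proof of Corollary 3.3

We may assume $\kappa_n\le1$. On $(0,1]$, the function $uH(u)$ increases and $H$ decreases. Also $H(\kappa_n)\le n\kappa_n$. Hence, for $u,u'\in[0,1]$ and $K\ge1$,

$$u'\le K\max\{u,\kappa_n\}\quad\Longrightarrow\quad\Delta_n(u')\le2\sqrt K\,\Delta_n(u). \tag{17}$$

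Let $P_k$ be the empirical measure of $S_k$. Empirical optimality of each refit in (4) gives $L(S_k)\le P_kE_\theta$ for every $\theta$.

Condition on the multiset $S_n$. Put $\bar\theta=\mathcal A(S_n)$ and $p=P_nE_{\bar\theta}=\min_\theta P_nE_\theta$. The order of the observations is now uniformly random. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). For $s\in(0,1]$ and $k\ge n/2$, this gives

$$\mathbb E\exp\Big(\frac{sn}2P_kE_{\bar\theta}\Big)\le\exp\Big(\frac{sn}2(1+s)p\Big).$$

By convexity, the same bound holds with $P_kE_{\bar\theta}$ replaced by its average over $k\in\mathcal K$, and hence by $\hat L$.

Take $t=\log(4/\delta)$ and $s=\min\{1,\sqrt{t/(pn)}\}$, with $s=1$ if $p=0$. By Markov's inequality, with probability at least $1-\delta/4$,

$$\hat L\le p+3\sqrt{pt/n}+3t/n.$$

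Together with (9) and (17), this gives $R(\hat\pi)\le p+C\Delta_n(p)$. Since $\Delta_n$ is increasing, (10) follows.

Finally, apply Bernstein's inequality to a fixed $\theta$ with $\mathbb EE_\theta\le R^\star+1/n$. With probability at least $1-\delta/4$,

$$p\le R^\star+C\big(\sqrt{R^\star t/n}+t/n\big).$$

Another use of (17) gives (11). The three exceptional events have total probability at most $\delta/2+\delta/4+\delta/4=\delta$. □

## D Proofs for Optimality

**Proof of Theorem 4.1.** We use a coordinatewise Fano argument.

*Construction.* Fix an integer $q\ge2$, a number $p\in(0,1/q]$, and $\gamma\in(0,1]$ such that

$$p\gamma^2\le\frac{v\log q}{12n}. \tag{18}$$

Inputs $x_1,\dots,x_v$ have candidate set $[q]$ and scores $s_\theta(x_j,y)=y^2-2y\theta_j$. A further input $x_0$ has one candidate. The cardinality budget is $T=q-1$. When $\theta_j\in[q]$, the shortlist at $x_j$ omits exactly $\theta_j$.

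For $w\in[q]^v$, let $P_w$ put mass $pq/v$ on each of $x_1,\dots,x_v$ and the remaining mass on $x_0$. Given $x_j$, label $w_j$ has probability $(1-\gamma)/q$, and the other labels are equally likely. Then $R^\star=p(1-\gamma)$, attained at $\theta=w$.

*Information bound.* Draw $w$ uniformly. The label distribution at $x_j$ has $\chi^2$-divergence $\gamma^2/(q-1)$ from the uniform distribution, and this bounds the Kullback–Leibler divergence. Compare $P_w$ with the distribution obtained by making the label at $x_j$ uniform, which does not depend on $w_j$. This bounds the mutual information:

$$I(w_j;Z_1,\dots,Z_n)\le I(w_j;Z_1,\dots,Z_n\mid w_{-j})\le n\cdot\frac{pq}v\cdot\frac{\gamma^2}{q-1}\le\frac{\log q}6.$$

Every feasible shortlist at $x_j$ omits a label. Let $\hat w_j$ be the smallest label omitted by the learner's output. If $\mathbb P(\hat w_j=w_j)>3/4$, data processing would make the mutual information at least the binary divergence $\mathrm{kl}(3/4,1/q)$.

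This divergence exceeds $(\log q)/6$. For $q=2$ it is greater than $0.13$, and for $q\ge3$ it is greater than $\frac34\log q-0.57$. Hence $\mathbb P(\hat w_j\ne w_j)\ge1/4$.

Let $V\in[0,1]$ be the average over $j$ of $\mathbb P(\hat w_j\ne w_j\mid w,\pi)$. Since $\mathbb EV\ge1/4$, we have $\mathbb P(V\ge1/8)\ge1/7$. Omitting a label other than $w_j$ costs at least $\gamma/(q-1)$ in conditional excess risk. Thus $R(\pi)-R^\star\ge p\gamma V$, and for some $w$,

$$\mathbb P\big(R(\pi)-R^\star\ge p\gamma/8\big)\ge1/7. \tag{19}$$

*Part (a).* Put $a=v/n$. First choose

$$q=1+\lfloor a^{-1/2}\rfloor,\qquad\gamma=1,\qquad p=(a\log q)/12.$$

Then $pq\le aq^2/12\le1$, condition (18) holds, and $R^\star=0$. Since $\log q\ge c\log(e/a)$, (19) gives excess risk at least $ca\log(e/a)$.

If $L<a\log(e/a)$, then $L\log(e/L)\le a\log^2(e/a)$, so this already proves the claim. Otherwise, also consider

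$$q=\lfloor1/L\rfloor,\qquad p=L,\qquad\gamma^2=\frac{a\log q}{12L}\le1.$$

Now $R^\star\le L$, and (19) gives excess risk at least $c\sqrt{La\log(e/L)}$. Use whichever of the two problems gives the larger bound.

*Part (b).* Let $(x_j,y_j,y_j')$, $j\in[v]$, be shattered triples. At the tagged input $(x_j,j)$, use the cost $|U\cap\{y_j,y_j'\}|$ and the budget $1$. Every feasible shortlist omits one of these two labels, and the longest feasible prefix contains exactly the better-ranked one. By shattering, all $2^v$ choices occur. The argument above therefore applies with $q=2$, $p=1/2$, and $\gamma^2=v\log2/(6n)$. □

This construction also justifies the comparison in Section 2. Repeat each of $x_1,\dots,x_v$ a total of $T=q-1$ times. Any labeling of the copies of $x_j$ leaves some label unused, and setting $\theta_j$ to that label covers them all. Hence all $(T+1)^{vT}$ labelings are covered. The list dimension is at least $vT$, while the comparison dimension remains at most $v$.

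**Proof of Proposition 4.2.** Let $N=2n$. Identify $\Theta=\{1,\dots,2^N\}$ with $\{0,1\}^N$, and write $\theta[i]$ for the $i$th bit. Inputs are pairs $(i,\sigma)\in[N]\times\{0,1\}$, and the candidate set is $\{0\}\cup\Theta$. Use the scores

$$s_\theta(x,0)=-1/2,\qquad s_\theta(x,y)=-|y-\theta|\quad(y\in\Theta),$$

with ties broken by index. Each comparison changes at most twice as $\theta$ increases. Three comparisons thus produce at most seven patterns, so the comparison dimension is at most $2$.

At input $(i,\sigma)$, candidate $0$ costs $1$ and candidate $y\in\Theta$ costs $\mathbf 1\{y[i]\ne\sigma\}$. The budget is $1$. The ranking starts with $\theta$ and then $0$. Hence the longest feasible prefix contains $0$ exactly when $\theta[i]=\sigma$.

Draw $\theta^\star$ uniformly. Let $Y=0$, and let $X$ be uniform on $\{(i,\theta^\star[i]):i\in[N]\}$. The risk of $\theta$ is the fraction of bits on which it differs from $\theta^\star$, so $R^\star=0$.

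At least half of the coordinates are absent from the sample. Given the sample, the corresponding bits of $\theta^\star$ are uniform. Every $\hat\theta$ therefore has expected risk at least $1/4$ on average over $\theta^\star$, and hence for some $\theta^\star$. □
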